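# The Minimax Regret of Blocking Bandits with Adversarial Durations

Claude

*Autonomous unpublished manuscript*

## Abstract

We study blocking bandits in which an adversary chooses both the rewards and the lengths of time for which pulled arms become unavailable. The known guarantees for this model need a budget on the path variation of the rewards. They secure only a $1/(1+\tilde D)$ fraction of the optimum, where $\tilde D$ is the maximal blocking duration. We remove both the budget and the approximation factor by competing with the best *priority policy*, that is, the best fixed ranking of the $K$ arms played greedily. We prove that the minimax regret is
$$\Theta\!\left(\frac{T\sqrt{K\ln\tilde D}}{\ln T}\right)$$
whenever $K$ exceeds an absolute constant, $\tilde D\ge\mathrm{poly}(K,\ln T)$ and $K\ln\tilde D\le c\ln T/(\ln\ln T)^2$. The lower bound holds even if every reward equals $1$, so no variation budget can improve the rate. We also locate the limit of learnability. For $\mathrm{poly}(K,\ln T)\le\tilde D\le\sqrt T$ and large $K$, the regret is sublinear when $K\ln\tilde D=o(\ln T)$ and linear when $K\ln\tilde D\ge20\ln T$.

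## 1 Introduction

In a blocking bandit, a pulled arm cannot be used again until some time has passed. A dispatcher who gives a task to a server loses that server until the task is finished, and the same holds for a platform that hires a freelancer. Basu et al. [2019] introduced the model with stochastic rewards and a fixed delay per arm. In practice, the value of a task and its processing time can both change unpredictably. Bishop et al. [2020] therefore let an adversary choose both.

Their algorithms compete with a $1/(1+\tilde D)$ fraction of the offline optimum, provided that the rewards vary slowly. When durations range from short to long, this target is small, and an algorithm can meet it while earning far less than a simple dispatching rule. The counterpart of the classical adversarial bandit question was left open. Can a learner do as well as the best fixed rule in hindsight, and at what rate?

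We answer this question for rules that rank the arms and always pull the best-ranked available one. The difficulty lies in the durations. A learner who stops following a rule no longer sees when that rule's arms would have become free, and so cannot tell what the rule would do next.

### 1.1 Main Contributions

1. We prove a regret lower bound of $\Omega(T\min\{1,\sqrt{K\ln\tilde D}/\ln T\})$, which rises to $\Omega(T)$ once $K\ln\tilde D\ge20\ln T$ (Theorem 1). The adversary is oblivious and all rewards equal $1$.

2. We design the Mirror Test Algorithm (`MTA`). It needs no variation budget and has sublinear regret whenever $K\ln(K\tilde D)=o(\ln T)$ (Theorem 2).

3. We show that the two bounds match up to absolute constants in $T$, $K$ and $\tilde D$ simultaneously, over the range given in the abstract (Corollary 1).

### 1.2 Related Work

**Blocking Bandits.** Basu et al. [2019] treat fixed delays, and Atsidakou et al. [2021] treat stochastic ones. For adversarial durations, Bishop et al. [2020] obtain $\mathcal O(\sqrt{T(2\tilde D+K)B_T})$ approximate regret under a path variation budget $B_T$. If $B_T=0$, their greedy algorithm with fixed tie-breaking is a priority policy. Our benchmark is then at least as large as theirs.

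**Sleeping Bandits and Adversarial MDPs.** The best ranking is the standard benchmark for sleeping bandits [Kleinberg et al., 2010], where availability does not depend on past actions. Results for Markov decision processes with adversarial transitions use full information and mixing [Abbasi-Yadkori et al., 2013], or limit the total change of the transitions [Jin et al., 2023]. We have neither property.

**Stateful Policies.** The closest work is that of Feige et al. [2014], who compete with $k$ policies of $S$ states each. They prove a regret upper bound of $\mathcal O(\sqrt{kS}\,T\ln\ln T/\ln^{1/4}T)$ and a lower bound of $\Omega(T/\ln^{3/2}T)$. We take from them the idea of guessing a lost state and testing the guess at a random time scale. Carried over to our setting, their upper bound is informative only when $K\ln\tilde D=\mathcal O(\ln\ln T)$. Their lower bound does not grow with the number of states.

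**Multi-scale Techniques.** Tree-structured noise in regret lower bounds is due to Dekel et al. [2014], and is also used by Feige et al. [2014]. Both hide a constant gap in the noise. We let the gap depend on the noise, and analyse it by counting clusters in the manner of Peierls [1936]. Random time scales also appear in selective prediction [Drucker, 2012, Qiao and Valiant, 2019]. Our test combines many scales at once, and we control its error with a theorem of Campbell et al. [2000].

## 2 Preliminaries

**Adversarial blocking bandit.** There are $K\ge2$ arms and $T$ rounds. Before play, the adversary fixes rewards $X_t^k\in[0,1]$ and durations $D_t^k\in\{1,\dots,\tilde D\}$. In round $t$ the learner pulls an available arm or idles. Pulling arm $k$ earns $X_t^k$, and the arm *returns*, meaning that it is next available, in round $t+D_t^k$. The learner sees only these two numbers. It knows $K$, $T$ and $\tilde D$, and all arms are initially available.

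**Priority policies.** A priority policy is an ordered list of some of the arms. It pulls the first available arm on its list, and idles if there is none. Its *state* is the vector of remaining blocking times. There are at most $e^\ell$ pairs of a policy and a state, where
$$\ell=K\ln\big((K+1)\tilde D\big).$$

**Regret.** Let $r(\pi)$ be the total reward of $\pi$ when it is followed from round 1. The regret of an algorithm is $\max_\pi r(\pi)-\mathbb E[r(\mathrm{alg})]$, where the maximum is over priority policies. We write $\mathcal R(T,K,\tilde D)$ for the minimax regret. All constants, including those in asymptotic notation, are absolute.

## 3 The Hardness of Competing with Priority Policies

**Theorem 1.** *There are constants $c,C>0$ such that the following holds if $K\ge C$ and $(K\ln T)^C\le\tilde D\le\sqrt T$. For every algorithm there is an instance, with all rewards equal to $1$, on which its regret is at least*
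$$cT\min\left\{1,\frac{\sqrt{K\ln\tilde D}}{\ln T}\right\}.$$
*If moreover $K\ln\tilde D\ge20\ln T$, the bound can be replaced by $cT$.*

We first construct a game that hides a small advantage. We then place one copy of it on each of $K-2$ arms, and use the other two arms to combine the advantages. The proofs are in Appendix A.

### 3.1 The Track Game

A *track game* has a finite set $\mathcal B$ of *marked* states and one *blank* state $\circ$. At step $t$, each state $z$ has a *bias* $P_t(z)\in[\frac12,1]$ and a *successor* at step $t+1$. The successor of $\circ$ is $\circ$. There is a distinguished *reference track*: a sequence of marked states, each the successor of the previous one. Biases and successors may be random.

Independently at each step, the marked states are placed in distinct uniformly random cells out of $N$. The other cells are blank. Each cell has a *pointer* to a uniformly random cell of the next step among those holding its successor. At each step the player opens one cell and sees its bias and pointer.

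By symmetry, the pointer seen is uniform, even given the biases, the successors and the play so far. Following it leads to the successor. If the player *departs* from it by opening another cell, then
$$\text{each marked state other than the successor is reached with probability }\tfrac1{N-1},\tag{1}$$
and the cell is blank otherwise.

**Lemma 1.** *There is a constant $c_0>0$ with the following property. Let $n$ be large, let $n^{40}\le N\le e^n$, and put $\gamma=c_0\sqrt{\ln N}/n$. There is a track game with $2^n-2$ steps such that:*

*(a) A player who starts with a pointer to a random blank cell holds a marked state, at any given step, with probability at most $N^{-1/2}$.*

*(b) $|P_t(z)-P_t(\circ)|=\mathcal O(\gamma)$ for all $t$ and $z$.*

*(c) At every step the blank bias has mean $p_0$ and the reference bias has mean $p_1$, where $p_0,p_1=\frac34+\mathcal O(\gamma)$ and $p_1-p_0=\Omega(\gamma)$.*

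The obstacle to (a) is that the player can depart exponentially many times and wait for an unusually revealing stretch of noise. We therefore need a likelihood ratio that is bounded on *every* sample path. We give each marked state a second coordinate, and let the noise rotate the two coordinates into each other. The first-order terms of the log-likelihood ratio then telescope.

### 3.2 Encoding Track Games in Blocking Durations

Put $m=K-2$, $N=\lfloor\tilde D^{1/4}\rfloor$ and $L=N^3$. The arms are $m$ *carriers*, a *relay* and a *counter*. Each carrier has its own independent track game. The *secret policy* ranks the carriers in a uniformly random order, then the relay, then the counter. We also fix an accepting set $\mathcal A\subseteq\mathbb Z_{2m}$.

Time consists of a preamble of $m$ rounds, followed by periods. A period has $m$ stages and then a *payout phase* of $2L$ rounds. Stage $k$ consists of a window for carrier $k$, followed by a window for the counter. Each window has $N$ cells of two rounds, which we call offsets $0$ and $1$. Period $t$ implements step $t$ of the track games.

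We specify durations through return times. The bits $\eta_{t,k}$, $\zeta_t$ and $\zeta'_t$ below are independent and uniform.

1. **Preamble.** If carrier $k$ is pulled in the round equal to its secret rank, it returns to the cell of its reference track in period 1. If it is pulled in another round of the preamble, it returns to a random blank cell. The offset is uniformly random.

2. **Carriers.** Each cell of carrier $k$ in period $t$ has an independent bit $b$, which equals $1$ with probability given by the cell's bias. A pull in this cell returns the carrier to the cell named by the pointer, at offset $b\oplus\eta_{t+1,k}$.

3. **Relay.** The relay has duration 2 during the stages, except in the last two rounds of stage $m$. Any other pull returns it at the start of the next period.

4. **Counter.** In stage 1, the first cell holds the count $0$ and the others hold $\bot$. In each later stage, the elements of $\mathbb Z_{2m}$ occupy distinct random cells and the others hold $\bot$. A pull in stage $k$ at offset $o$ adds $o\oplus\eta_{t,k}$ to the content of the cell, with $\bot$ remaining $\bot$.
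   - If $k<m$, the counter returns at offset 0 of a random cell of stage $k+1$ holding the result.
   - If $k=m$, it returns at round $\zeta_t$ of the payout phase if the result lies in $\mathcal A$, and at round $\zeta_t'$ otherwise. Payout rounds are numbered from 0.

5. **Payout.** In payout rounds of parity $\zeta_t$, the counter has duration 2.

Any other pull of a carrier or of the counter returns it at the start of its next window. A period has at most $3L$ rounds, so all durations are at most $\tilde D$.

We give the learner some extra information. If it does not pull a carrier in the preamble, it receives a pointer to a random blank cell. If it skips a window, we treat it as having followed the pointer at offset 0, and show it the outcome. It thus holds exactly one cell in every window.

For $P\in[\frac12,1]^m$, define
$$F(P)=\max_{\varepsilon\in\{0,1\}^m}\Pr\Big[\sum_k(b_k\oplus\varepsilon_k)\in\mathcal A\Big],\qquad b_k\sim\mathrm{Bernoulli}(P^k)\text{ independently}.$$

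**Lemma 2.** *Fix a complete period $t\ge2$. Let $b_k^*$ be the bits of the reference cells in period $t-1$, and let $P$ be the vector of biases held by the learner in period $t-1$. In period $t$, the secret policy earns at least $\frac L2(1+\Pr[\sum_kb_k^*\in\mathcal A])$ in expectation. The learner earns at most $\frac L2(1+\mathbb EF(P))+\mathcal O(mN^2)$.*

We use two accepting sets. A threshold amplifies the advantage $\gamma$ to $\gamma\sqrt m$. A parity conceals all progress until every carrier is on its reference track.

## 4 Blocking Bandits without a Variation Budget

An *$(L,\rho)$-routine* is an algorithm for $L\ge\tilde D$ consecutive rounds with two properties:

- It idles in the first $\tilde D$ rounds, so its behaviour does not depend on earlier play.
- Its expected reward is at least that of any priority policy, started from any state, minus $\rho L$.

Always idling is a $(\tilde D,1)$-routine. `MTA` repeatedly converts a routine into a longer one with smaller $\rho$.

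Once all arms are free, the learner can start a *simulation*. It adopts a policy and a state, plays as that policy would, and updates the state from the durations it observes. This is admissible, because every arm that is really blocked is also blocked in the simulated state.

We would like to keep a simulation only while it outperforms the current routine. However, we cannot observe the routine while the simulation runs. We therefore compare the simulation's reward $u$ blocks after its start with the routine's reward $u$ blocks *before* its start, using weight about $1/u$. The error of this mirror comparison is a truncated Hilbert transform, whose average size does not grow with the number of scales.

Given an $(L,\rho)$-routine with $\rho\le1$, put $\kappa=1/12000$ and $J=\lceil4\ell\rceil$. A *block* is the time taken by $Q=\lceil(\kappa\rho)^{-2}\rceil$ executions of the routine, and block rewards are divided by $QL$. Let $M$ be the least integer with
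$$M\ge\frac1{\kappa\rho}\qquad\text{and}\qquad\mu:=\ln M\ge\frac{\sqrt{C_0/J}}{\kappa^2\rho},$$
where $C_0$ is the constant of Claim 3 in Appendix B. Define
$$h=\kappa\rho\mu,\quad a_0=1,\quad U_j=M^2a_j,\quad a_{j+1}=30(2U_j+1),\quad H=a_J/\kappa.$$
Let $w_j(u)=1/\max\{u,Ma_j\}$ for $1\le u\le U_j$, and $w_j(u)=0$ for larger $u$. The new routine lasts $H'=H+2a_J$ blocks. Its central blocks form the set $\mathcal S=\{a_J+1,\dots,a_J+H\}$.

---

**Algorithm 1:** One improvement step of `MTA`

**Trial$(j,s,U)$**, occupying blocks $s-U,\dots,s+U$:

1. Play the old routine through block $s-a_j$, observing its rewards $x_i$.
2. Call Sample$(j,s)$. Follow the resulting simulation from block $s+1$, observing its rewards $y_i$.
3. After block $s+v$, compute $Z(v)=\sum_{a_j<u\le v}w_j(u)\,(y_{s+u}-x_{s-u}-\rho/2)$. If $Z(v)<-h$, the trial *fails*, and the old routine is played in its remaining blocks.

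**Sample$(j,s)$**, occupying blocks $s-a_j+1,\dots,s$:

1. If $j=0$, idle, and then output a uniformly random policy and state.
2. Otherwise split the blocks into 30 windows of length $2U_{j-1}+1$, with centres $s_1,\dots,s_{30}$, and toss a fair coin.
   - On heads, call Sample$(j-1,s_i)$ for a uniformly random $i$.
   - On tails, run Trial$(j-1,s_i,U_{j-1})$ for $i=1,\dots,30$, stopping at the first that does not fail.
3. Continue the selected simulation through block $s$ and output it. If all trials failed, output the policy that always idles.

**Main:**

1. Draw $j$ uniformly from $\{0,\dots,J-1\}$.
2. Draw $U$ with probability proportional to $(2U+1)(w_j(U)-w_j(U+1))$.
3. Draw a uniform residue class modulo $2U+1$, and run Trial$(j,s,U)$ for each $s\in\mathcal S$ in that class. Play the old routine in all other blocks.

---

**Lemma 3.** *Algorithm 1 is an $(L',(1-\kappa)\rho)$-routine with $\ln(L'/L)=\mathcal O\big(\sqrt\ell/\rho+\ell\ln(2/\rho)\big)$.*

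`MTA` starts from the idle routine and applies this step as long as the resulting length is at most $\sqrt T$. It then executes the last routine repeatedly. It follows one policy at a time and never enumerates the rankings.

**Theorem 2.** *For some constant $c>0$, and for arbitrary rewards and durations, the regret of `MTA` is*
$$\mathcal O\left(\frac{T\sqrt\ell}{\ln T}+T\exp\Big(-c\sqrt{(\ln T)/\ell}\Big)\right).$$

The first term dominates when $\ell$ is at most a small multiple of $\ln T/(\ln\ln T)^2$. Also $\ell=\Theta(K\ln\tilde D)$ when $\tilde D\ge K$. Together with Theorem 1, this gives the minimax rate.

**Corollary 1.** *There are constants $c,C>0$ such that if $K\ge C$, $\tilde D\ge(K\ln T)^C$ and $K\ln\tilde D\le c\ln T/(\ln\ln T)^2$, then*
$$\mathcal R(T,K,\tilde D)=\Theta\big(T\sqrt{K\ln\tilde D}/\ln T\big).$$
*The same rate holds under every path variation budget $B_T\ge0$.*

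## 5 Discussions

**The role of the variation budget.** Bishop et al. [2020] show that a variation budget is necessary for their dynamic benchmark. For the priority benchmark it is unnecessary, and it does not change the rate. Their fast rate is consistent with Theorem 1: on our instances the best priority policy earns $\Omega(T)$, whereas their target is at most $T/(1+\tilde D)$.

**The role of feedback.** If all rewards and durations are revealed after each round, the learner can track the state of every policy. It can then run exponential weights over batches of length $W$, idling for $\tilde D$ rounds at the start of each. The regret is $\mathcal O(T\tilde D/W+\sqrt{TWK\ln K})$, so a horizon polynomial in $K$ and $\tilde D$ suffices. With bandit feedback, in the range of Theorem 1, the horizon must be $\tilde D^{\Omega(K)}$.

**Remaining ranges.** We do not determine the rate when $K$ or $\tilde D$ lies below the thresholds of Theorem 1. We also do not determine it when $K\ln\tilde D$ lies between $c\ln T/(\ln\ln T)^2$ and $20\ln T$. Our constants are large, and `MTA` is not intended for practical use.

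## Broader Impact

This work is theoretical. It shows that adversarial processing times alone can make a dispatching rule very slow to learn. Fast worst-case guarantees against such rules need assumptions on those times or additional feedback about them.

# A Proofs for Results from Section 3

## A.1 Construction of the Track Game

Put
$$\theta=c_0\sqrt{\ln N},\qquad\sigma=n^{-1/2},\qquad\Gamma=\sigma\theta,\qquad\delta=\Gamma/n.$$
Then $\gamma=\sigma\Gamma$ and $\Gamma\le c_0$, and $\theta\ge1$ for large $n$. Implied constants in A.1 and A.2 do not depend on $c_0$. We write $[x]$ for $x$ rounded down to $\delta\mathbb Z$.

For $\xi=(\xi_0,\xi_1)\in\mathbb R^2$, let $V(\xi)=\sqrt{1+|\xi|^2}$. Its gradient and Hessian have norm at most 1. Define $e=(e_0,e_1)=(\partial_1V,-\partial_0V)$, and let $\Phi_a$ be the time-$a$ flow of $\dot\xi=-e(\xi)$. This map rotates $\xi$ by the angle $a/V(\xi)$, so it preserves both $V$ and area. Since $e$ is bounded by 1 and 1-Lipschitz, for $|a|\le1$ we have
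$$|\Phi_a(\xi)-\xi|\le|a|,\qquad|\Phi_a(\xi)-\xi+ae(\xi)|\le a^2,\qquad\mathrm{Lip}(\Phi_a-\mathrm{id})\le2|a|.\tag{2}$$
The first bound holds for all $a$.

Take the complete binary tree with leaves $0,\dots,2^n-1$, and identify each node $I$ with its interval of leaves. Its left and right children are $I_0$ and $I_1$. Give the internal nodes independent vectors $\xi_I$ with density proportional to $e^{-V}$. Define a baseline by $\beta_{\rm root}=0$ and $\beta_{I_j}=\beta_I+[\xi_{I,j}]$.

A *track* assigns to each node a state $z_I=(g_I,S_I)\in(\delta\mathbb Z)^2$ such that
$$g_{I_j}=g_I+[\Phi_{\sigma S_I}(\xi_I)_j]-[\xi_{I,j}],\qquad S_{I_j}=S_I+[\sigma g_{I_j}e_j(\xi_I)].\tag{3}$$
The map $z_I\mapsto z_{I_j}$ is a composition of two shears, hence a bijection of the lattice. Given $\xi$, the state at any one node therefore determines the whole track.

**Claim 1.** *There is a constant $A\ge1$ such that if $|z_I|+\Gamma\le1/(10A)$ at some node $I$, then $|z_{I'}|+\Gamma\le A(|z_I|+\Gamma)$ at every node $I'$.*

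*Proof.* By (2) and (3), $|g_{I_j}-g_I|\le\sigma|S_I|+\delta$ and $|S_{I_j}-S_I|\le\sigma|g_{I_j}|+\delta$. So if the state at either end of an edge has norm at most $1/10$, both have norm at most 1. In that case, writing $z=g+\mathrm iS$, we get
$$z_{I_j}=\big(1+\mathrm i\sigma e_j(\xi_I)\big)z_I+\mathcal O\big((|z_I|+\Gamma)/n\big).$$
The multiplier has modulus between $1$ and $1+1/n$. Thus $|z|+\Gamma$ changes by a factor $1+\mathcal O(1/n)$ across the edge, in either direction. Any two nodes are joined by at most $2n$ edges. $\square$

Let $\mathcal B$ be the set of lattice points of norm at most $2A\Gamma$, so that $|\mathcal B|=\mathcal O(n^2)$. The steps of the game are the leaves $1,\dots,2^n-2$. With $f(y)=\frac34+\frac14\tanh(\sigma y)$, set
$$P_t(\circ)=f(\beta_t),\qquad P_t(g,S)=f(\beta_t+g).$$

Call a node *safe* for a track if the track's states at all leaves of that node lie in $\mathcal B$. To define the successor of $z\in\mathcal B$ at step $t$, take the track with state $z$ at leaf $t$. The successor is its state at leaf $t+1$ if the smallest node containing $t$ and $t+1$ is safe. Otherwise the successor is $\circ$.

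The reference track has root state $(\Gamma,0)$. By Claim 1, the whole tree is safe for it when $c_0$ is small.

Call a root state *small* if its norm is at most $3A^2\Gamma$. There are $\mathcal O(n^2)$ small root states, and every track that visits $\mathcal B$ has one. For $c_0$ small, Claim 1 and (3) show that a track with a small root state has norm $\mathcal O(\Gamma)$ everywhere, and changes by $\mathcal O(\sigma\Gamma)$ across each edge.

The next claim shows that such tracks can be absorbed into the baseline.

**Claim 2.** *Fix disjoint intervals $E_1,\dots,E_q\subseteq\{1,\dots,2^n-2\}$ and $q$ small root states, with tracks $(g^i,S^i)$. There is a map $\xi\mapsto\hat\xi$ such that:*

*(i) $\hat\xi_I=\xi_I$ whenever $I$ is disjoint from all the $E_i$.*

*(ii) $\beta_t(\hat\xi)=\beta_t(\xi)+g^i_t$ for $t\in E_i$, and $\beta_t(\hat\xi)=\beta_t(\xi)$ at all other leaves.*

*(iii) $\mathbb EG(\hat\xi)\le e^{\mathcal O(q\theta^2)}\,\mathbb EG(\xi)$ for every measurable $G\ge0$.*

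*Proof.* Let $\chi_i(I)=\frac12(\mathbf 1[\min I\in E_i]+\mathbf 1[\max I\in E_i])$. Define an offset $o_I$ for each node as follows:

- At the root, $o_I=0$.
- If $I\subseteq E_i$, then $o_I=g_I^i$.
- Otherwise $o_I=[\sum_i\chi_i(I)g^i_{I^+}]$, where $I^+$ is the parent of $I$.

Set
$$\hat\xi_{I,j}=\begin{cases}\Phi_{\sigma S^i_I}(\xi_I)_j+g^i_I-o_I&\text{if }I_j\subseteq E_i,\\ \xi_{I,j}+o_{I_j}-o_I&\text{if }I_j\text{ lies in no }E_i.\end{cases}$$
Rounding commutes with lattice shifts, so in both cases $[\hat\xi_{I,j}]=[\xi_{I,j}]+o_{I_j}-o_I$. Hence $\beta_I(\hat\xi)=\beta_I(\xi)+o_I$, which gives (ii). If $I$ misses all the $E_i$, the offsets at $I$ and its children vanish, which gives (i).

For (iii), fix the vectors at the strict ancestors of $I$. Then $\hat\xi_I=\psi_I(\xi_I)$ for a smooth map $\psi_I$. If $I$ misses all the $E_i$ or lies inside one of them, $\psi_I$ preserves $V$ and area.

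Call the remaining internal nodes *boundary nodes*. Each contains an endpoint of some $E_i$, so there are at most $2nq$ of them. At a boundary node, $\psi_I-\mathrm{id}$ is $\mathcal O(\sigma\Gamma)$-Lipschitz by (2). So $\psi_I$ is a diffeomorphism with Jacobian at least $e^{-\mathcal O(\sigma\Gamma)}$.

Since $\sum_i\chi_i\le1$ and states change by $\mathcal O(\sigma\Gamma)$ across an edge,
$$\hat\xi_{I,j}-\xi_{I,j}=\sum_i\big(\chi_i(I_j)-\chi_i(I)\big)g_I^i+\mathcal O(\sigma\Gamma)=\mathcal O(\Gamma).$$
Taylor's theorem then gives
$$V(\hat\xi_I)-V(\xi_I)\le\sum_i\tau_i(I)+\mathcal O(\sigma\Gamma+\Gamma^2),\qquad\tau_i(I)=g_I^i\sum_j\big(\chi_i(I_j)-\chi_i(I)\big)\partial_jV(\xi_I).$$
The error terms sum to $\mathcal O(q\theta^2)$ over the boundary nodes, and $\tau_i$ vanishes at all other nodes.

We now show that $\sum_I\tau_i(I)=\mathcal O(\theta)$ for every $\xi$. The sum is linear in the indicator of $E_i$, which is a difference of indicators of two half-lines. So it suffices to treat a half-line $[s,\infty)$.

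For this half-line, $\chi$ equals $\frac12$ on the nodes containing both $s-1$ and $s$, and these nodes form a path from the root. It equals $0$ to the left of the path and $1$ to its right. Only nodes on the path contribute, and the last one contributes $\mathcal O(\Gamma)$. Any other node $I$ on the path contributes $\frac12g^i_I\partial_1V(\xi_I)$ if the path continues to $I_0$, and $-\frac12g_I^i\partial_0V(\xi_I)$ if it continues to $I_1$. Writing $I_j$ for the next node, both expressions equal
$$\tfrac12g^i_Ie_j(\xi_I)=\frac{S^i_{I_j}-S^i_I}{2\sigma}+\mathcal O(\sigma\Gamma)$$
by (3). The sum telescopes to $\mathcal O(\Gamma/\sigma+n\sigma\Gamma)=\mathcal O(\theta)$.

We have proved that, for every $\xi$,
$$\prod_Ie^{-V(\xi_I)}\le e^{\mathcal O(q\theta^2)}\prod_Ie^{-V(\hat\xi_I)}\det\psi_I'(\xi_I).$$
Multiply by $G(\hat\xi)$ and integrate, changing variables one node at a time from the deepest level to the root. This gives (iii). $\square$

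## A.2 Proof of Lemma 1

Part (b) holds because $|g|\le2A\Gamma$ on $\mathcal B$.

For (c), note that along the reference track, $\beta+g$ starts at $\Gamma$ and has increments $[\Phi_{\sigma S_I}(\xi_I)_j]$. Given the strict ancestors of $I$, the vector $\Phi_{\sigma S_I}(\xi_I)$ has the law of $\xi_I$. Hence $\beta_t+g_t$ has the law of $\beta_t+\Gamma$.

The law of $\sigma\beta_t$ does not depend on $t$. This variable is within $\gamma$ of a symmetric variable of variance $\mathcal O(1)$. So $p_0,p_1=\frac34+\mathcal O(\gamma)$. It also lies in a fixed bounded interval with probability at least $\frac12$, so $p_1-p_0=\Omega(\gamma)$.

For (a), fix a step $t$. By (1), we may regard the pointers as part of the player's randomness, and condition on that randomness. Fix a sequence $y$ of observed biases through step $t$. There are countably many such sequences, and $y$ determines the departure times.

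A *run* extends from one departure to just before the next, or to $t$. All steps before the first run are blank. A *labelling* $\omega$ specifies the state at the start of each run. Together with $\xi$, it determines the observed biases $Y(\omega,\xi)$. Let $W(\omega,\xi)$ be the product over the runs of the probabilities of their labels under (1). The joint probability of $\omega$ and $y$ is
$$p(\omega,y)=\mathbb E_\xi\big[W(\omega,\xi)\,\mathbf 1[Y(\omega,\xi)=y]\big].$$
It suffices to show that labellings with a marked last run carry at most an $N^{-1/2}$ fraction of $\sum_\omega p(\omega,y)$.

**Clusters.** For a run $R'=[s,s']$ other than the last, let $I(R')$ be the smallest node containing $[s,s'+1]$. The states on $R'$, and the successor of its last state, depend only on its label and on the $\xi_I$ with $I\subseteq I(R')$.

Draw an arrow from $R$ to $R'\neq R$ if $I(R')$ meets $R$. In that case $I(R')$ contains an endpoint of $R$. Each node equals $I(R')$ for at most one $R'$, because $[s,s'+1]$ must contain the node's two middle leaves. So at most $2n$ arrows leave any run.

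Suppose the last run is marked. Its *cluster* is the set of marked runs reachable from it through marked runs, including itself. Encoding a depth-first search shows that there are at most $(2n+1)^{2q}$ possible clusters of size $q$.

On each run of the cluster, the state is marked exactly on the intersection $E_i$ of the run with the largest safe node containing its first step. There are at most $n+1$ possibilities for $E_i$, and $\mathcal O(n^2)$ for the root state of the track.

**Removing a cluster.** Let $\omega'$ be $\omega$ with the $q$ runs of its cluster relabelled blank. Apply Claim 2 to their intervals and root states.

If $R'$ is a marked run outside the cluster, then $I(R')$ misses every $E_i$. By (i), its states and its final successor are unchanged. Together with (ii), this gives $Y(\omega',\hat\xi)=Y(\omega,\xi)$.

We next compare the factors of $W(\omega,\xi)$ and $W(\omega',\hat\xi)$. A blank label always has probability at least $\frac12$. So each cluster run contributes a ratio of at most $2/(N-1)$. A run outside the cluster that immediately follows a cluster run contributes a ratio of at most 2. All other factors agree. Hence
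$$W(\omega,\xi)\le\Big(\frac4{N-1}\Big)^qW(\omega',\hat\xi).$$

Given $\xi$, the labelling $\omega$ is determined by $\omega'$, the cluster and the root states. Sum over these data and over the intervals $E_i$, and apply (iii) to each term. For a constant $C_1$ we obtain
$$\sum_{\omega:\text{ last run marked}}p(\omega,y)\le\sum_{q\ge1}\left(\frac{C_1n^5e^{C_1\theta^2}}N\right)^q\sum_{\omega'}p(\omega',y).$$
Choose $c_0$ so that $C_1c_0^2\le1/8$. Since $n^5\le N^{1/8}$, the ratio in the series is at most $C_1N^{-3/4}$. The series is therefore at most $N^{-1/2}$ for large $n$. $\square$

## A.3 Proof of Lemma 2

Under the secret policy, each carrier is pulled at its rank in the preamble. Afterwards it is pulled exactly when it returns, since the carriers' windows are disjoint. So every carrier follows its reference track.

Suppose carrier $k$ is pulled at offset $o$. The relay is available in the next round, and from then on occupies offset $1-o$ throughout the stage. The counter is due at offset 0 of its cell, so it is pulled at offset $o$. It therefore adds $o\oplus\eta_{t,k}=b^*_k$ to the count.

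In the payout phase all other arms are blocked. The counter is pulled $L$ times if it returns with parity $\zeta_t$. This is certain if the count is accepted, and has probability $\frac12$ otherwise. This proves the first statement.

The learner earns at most $4mN$ during the stages. In the payout phase it earns at most $K$, plus at most $L$ more if its first counter pull has parity $\zeta_t$.

To bound the probability of that event, condition on the learner's randomness, the track games, its observations before period $t$, and the carriers' durations in period $t$. Let $b_k$ be the bit of the cell it held for carrier $k$ in period $t-1$. It has seen $b_k$ only through $b_k\oplus\eta_{t,k}$. So the $b_k$ are still independent, with biases $P^k$.

As in (1), the counter's pointers are uniform and independent of the bits and of the counts visited. Condition on them too. This fixes the cells and offsets that the learner uses, so stage $k$ adds $b_k\oplus\varepsilon_k$ for a fixed $\varepsilon_k$.

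Let $\alpha$ be the conditional probability of acceptance. If the learner starts in the first cell and follows every pointer, then $\alpha\le F(P)$. Otherwise its last departure must avoid $\bot$, so $\alpha\le2m/(N-1)$.

Before its first payout pull of the counter, the learner's only information about $\zeta_t$ is the counter's return time. This indicates $\zeta_t$ correctly with probability $(1+\alpha)/2$, and no guess does better. Since $Lm/N=mN^2$, the second statement follows. $\square$

## A.4 Proof of Theorem 1

Let $n=\lceil\log_2(T+2)\rceil$. For $C$ large, $n$ and $m$ are large and $(mn)^{40}\le N\le e^n$.

There are at least $T/(4L)$ complete periods after the first, and at most $\tilde D\le\sqrt T$ rounds lie outside them. Suppose that $\Pr[\sum_kb_k^*\in\mathcal A]-\mathbb EF(P)\ge G\ge0$ in each of these periods. By Lemma 2, the expected regret is at least
$$GT/8-\mathcal O(Tm/N+\sqrt T)=GT/8-\mathcal O(T/n^2).\tag{4}$$
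The instance is drawn independently of the learner, so some realisation has at least this regret.

Call a carrier *lucky* if the learner pulls it at its secret rank in the preamble. The preamble observations are uniform, independently of the ranking and of the biases. So the expected number of lucky carriers is at most 1, and the lucky set is independent of the biases.

**Case 1: $K\ln\tilde D<20\ln T$.** Use the game of Lemma 1 and $\mathcal A=\{\lceil3m/4\rceil,\dots,m\}$. In this case $\gamma\sqrt m\le1$. All biases are at least $\frac12$, so the maximum defining $F$ is attained at $\varepsilon=0$. Thus $F$ is increasing and multilinear.

The games are independent, so the secret policy is accepted with probability $F(p_1,\dots,p_1)$. For $p=\frac34+\mathcal O(m^{-1/2})$, Stirling's formula gives
$$\frac{d}{dp}F(p,\dots,p)=m\Pr\big[\mathrm{Bin}(m-1,p)=\lceil3m/4\rceil-1\big]=\Omega(\sqrt m).$$
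By Lemma 1(c), this acceptance probability is at least $F(p_0,\dots,p_0)+\Omega(\gamma\sqrt m)$.

Now fix a carrier and all randomness outside its track game, generating its bits from independent uniform variables. This determines whether the carrier is lucky. If it is not, the learner acts on it as a player to which Lemma 1(a) applies. So in any given period, all unlucky carriers hold blank cells except with probability $mN^{-1/2}$.

By Lemma 1(b), a lucky carrier has bias at most $\min\{1,P_t(\circ)+\mathcal O(\gamma)\}$. Condition on the lucky set, and use monotonicity, independence and multilinearity. Up to the error $mN^{-1/2}$, this bounds $\mathbb EF(P)$ by the expected value of $F$ at a point whose unlucky coordinates equal $p_0$ and whose lucky coordinates are $p_0+\mathcal O(\gamma)$.

On $[0.7,0.8]^m$, each partial derivative of $F$ is a point probability of a sum of $m-1$ independent Bernoulli variables with variances bounded below. It is therefore $\mathcal O(m^{-1/2})$, and
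$$\mathbb EF(P)\le F(p_0,\dots,p_0)+\mathcal O(\gamma/\sqrt m)+mN^{-1/2}.$$
For large $m$ we may take $G=\Omega(\gamma\sqrt m)=\Omega(\sqrt{K\ln\tilde D}/\ln T)$ in (4).

**Case 2: $K\ln\tilde D\ge20\ln T$.** Use the game with a single marked state, which has bias 1 and is its own successor, and with blank bias $\frac12$. Let $\mathcal A$ consist of the counts with the same parity as $m$. The secret policy is always accepted. On the other hand, $F(P)=\frac12$ unless all of the learner's $m$ cells are marked. We show that this is unlikely ever to happen.

The pointers and offsets seen by the learner are uniform. In each period, the joint law of $\zeta_t$ and the counter's final return time depends on the bits only through the acceptance probability $\alpha$ from the proof of Lemma 2.

Put $\lambda(j)=(-1)^{j-m}$ for a count $j$, and $\lambda(\bot)=0$. Then $2\alpha=\Pr[\text{result}\ne\bot]+\mathbb E\lambda(\text{result})$. The first term does not depend on the bits. As for the second, stage $k$ multiplies $\mathbb E\lambda$ by $\pm\mathbb E(-1)^{b_k}$. A departure multiplies it by $-1/(N-1)$, or by $0$ in stage 1. So the second term vanishes whenever at least one bit is fair.

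Consequently, through the first period in which all held cells are marked, we can couple the process with one in which every bit is fair. In that process the observations are independent of the ranking and carry no information about the held states. Condition on the observations and the ranking. By (1), the unlucky carriers hold marked cells in a given period independently, each with probability at most $1/(N-1)$.

More than $m/2$ carriers are lucky with probability at most $2/m$. So the probability that all held cells are ever marked is at most
$$2/m+T(N-1)^{-m/2}\le2/m+1/T,$$
where we used $(N-1)^{m/2}\ge\tilde D^{K/10}\ge T^2$. We may therefore take $G=1/4$ in (4), which gives regret $\Omega(T)$. $\square$

# B Proofs for Results from Section 4

We use the following theorem.

**Oscillation inequality** [Campbell et al., 2000]. *There is an absolute constant $C$ such that, for every $\varphi\in L^2(\mathbb R)$ and every finite sequence $0<t_0<t_1<\cdots$,*
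$$\int_{\mathbb R}\sum_j\sup_{t_j\le v'\le v\le t_{j+1}}\left|\int_{v'}^v\frac{\varphi(\lambda+u)-\varphi(\lambda-u)}u\,du\right|^2d\lambda\le C\|\varphi\|_2^2.$$

**Claim 3.** *There is an absolute constant $C_0$ such that, for all $x_1,\dots,x_{H'}\in[0,1]$, the quantities*
$$O_j(s)=\max_{v\le U_j}\Big|\sum_{a_j<u\le v}w_j(u)(x_{s+u}-x_{s-u})\Big|$$
*satisfy $\frac1H\sum_{s\in\mathcal S}\sum_{j<J}O_j(s)^2\le C_0$.*

*Proof.* The factor $uw_j(u)$ is nondecreasing on $[1,U_j]$ and lies in $[0,1]$. By summation by parts,
$$O_j(s)\le\max_{a_j\le v'\le v\le U_j}\Big|\sum_{v'<u\le v}\frac{x_{s+u}-x_{s-u}}u\Big|.$$
Let $\varphi$ equal $x_i$ on $[i,i+1)$ and zero elsewhere, so that $\|\varphi\|_2^2\le H'\le2H$. For $\lambda\in[s,s+1)$, the sum above differs from the corresponding integral by $\mathcal O(1/v')$. Indeed, the coefficients of $x_{s\pm u}$ differ by $\mathcal O(u^{-2})$, apart from a bounded number of end terms of size $\mathcal O(1/v')$. Now apply the oscillation inequality with $t_j=a_j$, and use $\sum_ja_j^{-2}\le2$. $\square$

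*Proof of Lemma 3.* The first block is played by the old routine, so the new routine starts by idling. Its length is $L'=QLH'$, and $a_J\le(90M^2)^J$. Since $\mu=\mathcal O\big(1/(\rho\sqrt\ell)+\ln(2/\rho)\big)$, the length bound follows.

Fix a comparator policy and its initial state, and let $r_i$ be its reward in block $i$. Draw the old routine's randomness in advance for every block. This defines its reward $x_i$ in every block, whether or not it is played there.

Put $\Delta_i=r_i-x_i$. Then $\mathbb E\Delta_i\le\rho$ and $\operatorname{Var}\Delta_i\le1/Q$, so
$$\mathbb E(\Delta_i-\rho)^+\le\kappa\rho.\tag{5}$$
From now on, condition on $x$. Let $z_i=(\rho-\Delta_i)^+$, and let $\bar z$ be its mean over all $H'$ blocks.

Call a simulation *true* if its policy and state are those of the comparator. A true simulation remains true. Define three quantities:

- $q_j(s)$ is the probability that Sample$(j,s)$ outputs a true simulation.
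- $p_j(s)$ is the probability that Trial$(j,s,U_j)$ does not fail.
- $G_j(s)\in\{0,1\}$ indicates that a true simulation would not fail that trial.

We write $\bar p$, $\bar G$ and $\bar O$ for averages over $j<J$ and $s\in\mathcal S$. By Claim 3 and the choice of $M$,
$$\bar O\le\sqrt{C_0/J}\le\kappa h.\tag{6}$$

**Step 1: if $\bar z\le\rho/40$, then $\bar G\ge0.9-\kappa$.** Call a block *bad* if some interval starting there has $z$-average above $\rho/2$. Choosing such intervals greedily from the left covers all bad blocks by disjoint intervals. So there are at most $(2/\rho)H'\bar z\le H/10$ bad blocks.

Suppose that $s+a_j+1$ is not bad. Since $\Delta_i\ge\rho-z_i$, all partial sums $\sum_{a_j<u\le v}(\Delta_{s+u}-\rho/2)$ are nonnegative. They remain nonnegative under the nonincreasing weights $w_j$. A true simulation therefore has
$$Z(v)=\sum_{a_j<u\le v}w_j(u)\big((\Delta_{s+u}-\rho/2)+(x_{s+u}-x_{s-u})\big)\ge-O_j(s).$$
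By (6), $O_j(s)>h$ for at most a $\kappa$ fraction of the pairs $(j,s)$. This proves Step 1.

**Step 2: if $\bar z\le\rho/40$, then $\bar p\ge1/120$.** The trials within Sample$(j+1,s)$ are independent given $x$. Hence
$$q_{j+1}(s)\ge\frac1{60}\sum_iq_j(s_i)+\frac12\Big(1-\sum_ip_j(s_i)\Big)^+\sum_iq_j(s_i)G_j(s_i).$$
If $\sum_ip_j(s_i)\le\frac12$, the right side is at least the average over $i$ of $\frac12q_j(s_i)16^{G_j(s_i)}$. Otherwise it is at least the average of $\frac12q_j(s_i)$, and the average of $240p_j(s_i)$ exceeds 4. In both cases, Jensen's inequality gives
$$\log_2q_{j+1}(s)\ge\frac1{30}\sum_i\big(\log_2q_j(s_i)-1+4G_j(s_i)-240p_j(s_i)\big).$$

Iterate this inequality from level $J$ down to level 0, and average over $s\in\mathcal S$. All centres that arise are obtained from $s$ by shifts of at most $a_J$ that do not depend on $s$. Such a shift changes the average over $\mathcal S$ of a $[0,1]$-valued function by at most $a_J/H=\kappa$. Since $q_J\le1$ and $q_0\ge e^{-\ell}$,
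$$0\ge-\frac\ell{J\ln2}-1+4\bar G-240\bar p-244\kappa.$$
Step 1 and $J\ge4\ell$ now give $240\bar p\ge2$.

**Step 3: the gain over the old routine.** Given $j$, Main runs Trial$(j,s,U)$ with probability $(w_j(U)-w_j(U+1))/\Lambda_j$, where
$$\Lambda_j=w_j(1)+2\sum_uw_j(u)\in[2\mu,5\mu].$$
Couple the trials with different $U$ by giving them the same simulation. Let $\tau$ be its failure time in the full trial, or $U_j$ if it does not fail. Relative to playing the old routine, the trial with cutoff $U$ gains at least
$$-2a_j+\sum_{a_j<u\le\min\{U,\tau\}}(y_{s+u}-x_{s+u}).$$

Sum over $U$ with the probabilities above. The expected contribution of $s$ is at least the expectation of
$$\frac1{\Lambda_j}\Big(-\frac2M+\sum_{a_j<u\le\tau}w_j(u)(y_{s+u}-x_{s+u})\Big)\ge\frac1{\Lambda_j}\Big(-\frac2M+Z(\tau)+\frac\rho2\sum_{a_j<u\le\tau}w_j(u)-O_j(s)\Big).$$
We have $Z(\tau)\ge-h-2/M$ and $1/M\le h$. If the trial does not fail, the sum of the weights is at least $\mu$. So the contribution is at least $\rho p_j(s)/10-(5h+O_j(s))/(2\mu)$. By (6), the total expected gain is at least
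$$H\rho\,(\bar p/10-3\kappa).$$

**Conclusion.** Since $\Delta_i=\rho-z_i+(\Delta_i-\rho)^+$, the regret given $x$ is at most
$$H'\rho+\sum_i(\Delta_i-\rho)^++3\kappa\rho H-\big(H'\bar z+H\rho\bar p/10\big).$$
Either $\bar z>\rho/40$ or, by Step 2, $\bar p\ge1/120$. In both cases the last bracket is at least $H'\rho/2400=5\kappa\rho H'$. Averaging over $x$ and using (5), the regret in block units is at most $(1-\kappa)\rho H'$. $\square$

*Proof of Theorem 2.* After $i$ improvement steps we have an $(L_i,\rho_i)$-routine with $\rho_i=(1-\kappa)^i$. Summing the bounds of Lemma 3 and using $\ln\tilde D\le\ell$ gives
$$\ln L_i=\mathcal O\big(\sqrt\ell/\rho_i+\ell\ln^2(2/\rho_i)\big).$$
Hence, for suitable constants $c$ and $C$, we have $L_i\le\sqrt T$ whenever
$$\rho_i\ge\rho^*:=C\Big(\sqrt\ell/\ln T+\exp\big(-c\sqrt{(\ln T)/\ell}\big)\Big).$$
If $\rho^*>1$, the theorem is trivial. Otherwise `MTA` uses a routine with $\rho_i\le\rho^*/(1-\kappa)$. Apply its guarantee in each execution to the best priority policy, started from the state that this policy has at that time. At most $\sqrt T$ rounds are left over, so the regret is at most $\rho_iT+\sqrt T=\mathcal O(\rho^*T)$. $\square$
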